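# On the Error of the Closed Form Capacity Bound for Square Channels with a Given Minimum Singular Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a discrete memoryless channel with an invertible $n\times n$ matrix, Muroga's closed form expression $U$ is an upper bound on the capacity $C$. We ask how large the error can be when all that is known is that the minimum singular value is at least $\sigma$. For $1/2<\sigma<1$ and every $n$ we prove
$$U-C\le\frac{(1-\sigma)^2C+c_0(1-\sigma)}{2\sigma-1},$$
where $c_0$ is a large absolute constant. The coefficient of $C$ is optimal: as $n\to\infty$, the worst ratio $U/C$ tends to $\sigma^2/(2\sigma-1)$. For $\sigma\le1/2$ the ratio is unbounded. For $\sigma=1-t/\sqrt{\log_2 n}$ the worst error tends to $t^2$ bits. For $\sigma=1-t/\sqrt n$ and large $n$, it is zero if $t<1/2$ and positive if $t>1/2$.

**Index Terms:** Channel capacity, closed form bound, singular value, stochastic matrix.

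## I. Introduction

The capacity $C$ of a discrete memoryless channel (DMC) can be computed iteratively [1], [2], but it seldom has a formula. For an invertible channel matrix, Muroga [3] found an expression $U$ that equals $C$ whenever the associated input vector is nonnegative; see [4] for a modern account. Nguyen and Nguyen [5] studied $U$ as an upper bound for all invertible positive channel matrices. They showed that it is exact for diagonally dominant matrices satisfying an inequality between the Gershgorin ratio and the minimum singular value. They also observed numerically that it can remain accurate when their condition fails.

This paper asks what the singular value guarantees by itself. Among all $n\times n$ channels with minimum singular value at least $\sigma$, how far can $U$ be from $C$? We know of no earlier estimate of this error. The table gives our answer as $n\to\infty$, with $t>0$ fixed and logarithms in base 2.

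| Lower bound $\sigma$ | Worst case |
|---|---|
| $1-t/\sqrt n$ | $U=C$ if $t<1/2$, and $U>C$ if $t>1/2$ |
| $1-t/\sqrt{\log n}$ | $U-C\to t^2$ |
| fixed in $(1/2,1)$ | $U/C\to\sigma^2/(2\sigma-1)$ |
| $1/2$ | $U/C\to\infty$ |
| fixed in $(0,1/2)$ | $U/C$ is at least a positive power of $n$ |

The upper estimates start from a bound on $\|A^{-1}\|_\infty$. Under diagonal dominance such bounds are classical [6]. For convolution operators they are the subject of Nikolski's norm-controlled inversion problem [7], where the value $1/2$ and the function $1/(2\sigma-1)$ already appear; see [8] for recent progress. We prove the version that we need in the Appendix.

That bound gives a relative error of first order in $1-\sigma$. The true error for large alphabets is of second order. To reach it, we show that few inputs can send appreciable probability to the heavily used outputs. This allows the optimal output distribution to be flattened at small cost.

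## II. Preliminaries

### A. Capacity and the Closed Form Bound

A channel matrix is a nonnegative $n\times n$ matrix $A$, with $n\ge2$, whose rows $A_k$ sum to one. Its minimum singular value is $\sigma_{\min}(A)$. We write $\|\cdot\|_s$ for the $\ell_s$ norm and the induced matrix norm, $x^+=\max(x,0)$, and $h_2$ for the binary entropy.

**Definition 1.** Let $A$ be an invertible channel matrix and $H$ the vector of its row entropies. The inverse row entropies [5] are the entries of $K=A^{-1}H$. Put
$$U=\log\sum_j2^{-K_j},\qquad q_j^*=2^{-K_j-U},\qquad p^*=A^{-T}q^*.$$

Since $A^{-1}\mathbf 1=\mathbf 1$, the entries of $p^*$ sum to one. Also $U=H(q^*)-\sum_kp_k^*H_k$, which is the form used in [5, Proposition 1].

For a positive vector $\mu$, not necessarily normalized, let
$$d_k(\mu)=\sum_jA_{kj}\log\frac{A_{kj}}{\mu_j}.$$
The standard dual bound on capacity is
$$C\le\log\|\mu\|_1+\max_kd_k(\mu).\tag{1}$$
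Let $p$ be a capacity-achieving input and $r=A^Tp$. The Karush–Kuhn–Tucker conditions [9, Theorem 4.5.1] give
$$0\le d_k(r)\le C\ \text{ for all }k,\qquad d_k(r)=C\ \text{ if }p_k>0.\tag{2}$$
An invertible matrix has no zero column, so $r$ is positive. Combining (2) with $r_j\ge p_kA_{kj}$ gives
$$p_k\le2^{-C}.\tag{3}$$

From $d(\mu)=-H-A\log\mu$ we obtain, for every positive $\mu$,
$$2^U=\sum_j\mu_j\,2^{(A^{-1}d(\mu))_j}.\tag{4}$$
We also obtain $d_k(q^*)=U$ for every $k$. Averaging with respect to $p$ gives $U-C=\sum_jr_j\log(r_j/q_j^*)\ge0$, and equality forces $p=p^*$. Conversely, a nonnegative $p^*$ has mutual information $U$. Hence
$$U=C\quad\Longleftrightarrow\quad p^*\ge0.\tag{5}$$

### B. Linear Algebra Results

In the next three lemmas, $A$ is a channel matrix with $\sigma_{\min}(A)\ge\sigma$, where $1/2<\sigma<1$. The proofs are in Appendices A–C.

**Lemma 1.** The columns of $A$ can be ordered so that $A_{kk}$ is the largest entry of row $k$ for every $k$. In this ordering,
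$$A_{kk}\ge\max\{4\sigma/5,\ \sigma^2\}.$$
Moreover, the two largest entries of each row sum to at least $\sigma$.

Reordering columns does not change $C$, $U$ or $\sigma_{\min}$, so we use this ordering whenever $\sigma>1/2$. The matrix need not be diagonally dominant (Example 1).

**Lemma 2.** We have $\|A^{-1}\|_\infty\le1/(2\sigma-1)$.

**Lemma 3.** Let $N$ be obtained from $A$ by setting its diagonal to zero. Then $\|N\|_{128}\le10^5(1-\sigma)$.

What matters in Lemma 3 is that the exponent is finite and the constant does not depend on $n$ or $\sigma$.

## III. Main Results

We begin with an error estimate that holds for every alphabet size.

**Proposition 1 (Main Result 1).** Let $A$ be a channel matrix with $\sigma_{\min}(A)\ge\sigma$, where $1/2<\sigma<1$. Then, with $c_0=10^7$,
$$0\le U-C\le\frac{1-\sigma}{2\sigma-1}\,\min\{C,\ (1-\sigma)C+c_0\}.\tag{6}$$

*Proof.* Put $\delta=1-\sigma$. Each row of $A^{-1}$ sums to one. By Lemma 2, its positive entries therefore sum to at most $\sigma/(2\sigma-1)$, and the moduli of its negative entries sum to at most $\delta/(2\sigma-1)$. Thus, if $\alpha,\beta\ge0$ and $-\alpha\le d_k(\mu)\le\beta$ for all $k$, then (4) gives
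$$U\le\log\|\mu\|_1+\frac{\sigma\beta+\delta\alpha}{2\sigma-1}.\tag{7}$$
Taking $\mu=r$, $\alpha=0$ and $\beta=C$ proves the first bound in (6). For the second we construct a better $\mu$.

*Step 1: few inputs are affected by heavy outputs.* Let $\nu=2^Cr$. By (2), $d_k(\nu)\le0$ for all $k$. By (3),
$$\nu_j\le1+2^C(N^Tp)_j.$$
By Lemma 1, the row sums of $N$ are at most $1-\sigma^2\le2\delta$. Therefore
$$\sum_j(\nu_j-1)^+\le2\delta\,2^C.\tag{8}$$

Let $\eta_j=(\log(\nu_j/2))^+$. For $x\ge2$ we have $\log(x/2)\le\log(x-1)\le68(x-1)^{1/128}$. Put $\beta=68\cdot10^5\delta$. Then (8) and Lemma 3 give
$$\sum_k(N\eta)_k^{128}\le\beta^{128}\cdot2\delta\,2^C.\tag{9}$$
Define the exceptional set
$$S=\{k:\nu_k>2\}\cup\{k:(N\eta)_k>\beta\}.$$
By (8) and (9), $|S|\le4\delta\,2^C$.

*Step 2: flattening.* Add the exceptional rows to $\nu$ and truncate:
$$\mu_j=\min\Big\{2,\ \nu_j+\sum_{k\in S}A_{kj}\Big\}.$$
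Then $\|\mu\|_1\le\Gamma$, where $\Gamma=(1+4\delta)2^C$.

If $k\in S$, then $\mu_j\ge A_{kj}$ for all $j$, so $d_k(\mu)\le0$. If $k\notin S$, then $\eta_k=0$. Since $\mu_j\ge\min\{2,\nu_j\}=\nu_j2^{-\eta_j}$, we get
$$d_k(\mu)\le d_k(\nu)+(A\eta)_k\le(N\eta)_k\le\beta.$$
So $d_k(\mu)\le\beta$ for every $k$.

*Step 3: the lower estimate.* Let $s$ be the sum of the two largest entries of row $k$. By Lemma 1, $s\ge\sigma$. The two corresponding outputs have total $\mu$-mass at most 4, and the others have total mass at most $\Gamma$. The log-sum inequality gives
$$d_k(\mu)\ge s\log\frac s4+(1-s)\log\frac{1-s}{\Gamma}\ge-3-\delta\log\Gamma.\tag{10}$$

Apply (7) with $\alpha=3+\delta\log\Gamma$. Since $2\sigma-1+\delta^2=\sigma^2$ and $\log\Gamma\le C+6\delta$,
$$U\le\frac{\sigma^2\log\Gamma+\sigma\beta+3\delta}{2\sigma-1}\le\frac{\sigma^2C+c_0\delta}{2\sigma-1}.$$
Subtracting $C$ completes the proof. ∎

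The constant $c_0$ has not been optimized, and the second bound in (6) is mainly of asymptotic interest. For numerical use, $c_0$ can be replaced by a term involving the largest column sum $\|A\|_1$.

**Corollary 1.** Under the assumptions of Proposition 1,
$$U\ \ge\ C\ \ge\ \max\left\{\frac{2\sigma-1}{\sigma}\,U,\ \ \frac{(2\sigma-1)U-(1-\sigma)\log(4\|A\|_1)}{\sigma^2}\right\}.$$

*Proof.* The first lower bound is a rearrangement of (6). For the second, (3) shows that $\nu=2^Cr$ has entries at most $\|A\|_1$. Also $\|A\|_1\ge1$. The argument for (10) gives
$$-\log(4\|A\|_1)-(1-\sigma)C\le d_k(\nu)\le0.$$
Apply (7) with $\mu=\nu$. ∎

We next show that the coefficient of $C$ and the restriction $\sigma>1/2$ are both optimal. For $0<\sigma<1$ define
$$\Delta_n(\sigma)=\sup(U-C),\qquad\Lambda_n(\sigma)=\sup\frac UC,$$
where the suprema run over positive $n\times n$ channel matrices with $\sigma_{\min}(A)\ge\sigma$.

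**Proposition 2 (Main Result 2).** As $n\to\infty$, the following hold.

(a) For fixed $1/2<\sigma<1$,
$$\Lambda_n(\sigma)\to\frac{\sigma^2}{2\sigma-1},\qquad\frac{\Delta_n(\sigma)}{\log n}\to\frac{(1-\sigma)^2}{2\sigma-1}.$$

(b) For fixed $t>0$, $\ \Delta_n\big(1-t/\sqrt{\log n}\big)\to t^2$.

(c) $\Lambda_n(1/2)\to\infty$. For fixed $0<\sigma<1/2$, there is $\gamma>0$ such that $\Lambda_n(\sigma)\ge n^\gamma$ for all large $n$.

*Proof.* *Upper bounds.* Suppose $\sigma_{\min}(A)>1/2$, and choose $k$ with $r_k\le1/n$. By (2), the log-sum inequality and Lemma 1,
$$\log n\ge C\ge d_k(r)\ge A_{kk}\log n-1\ge\tfrac25\log n-1.$$
The upper bounds in (a) and (b) now follow from (6).

*The construction.* Choose $a\in(0,1)$, an integer $b\ge2$ and an even integer $L\ge2$, with $a>(1-a)/\sqrt b$. Take the complete rooted $b$-ary tree of depth $L$. It has $\tau\le2b^L$ vertices. For $n\ge\tau$, let $m=\lfloor n/\tau\rfloor$.

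The symbols are the pairs $(i,v)$, where $1\le i\le m$ and $v$ is a vertex, together with $n-m\tau$ extra symbols that are transmitted without noise. With probability $a$, the channel copies its input $(i,v)$. With probability $1-a$, it outputs

- $(i,v')$ if $v$ has even depth less than $L$;
- $(i',v')$ if $v$ has odd depth;
- $(i',v)$ if $v$ is a leaf.

Here $v'$ is a uniformly chosen child of $v$, and $i'$ is independent and uniform on $\{1,\dots,m\}$.

On the pairs, the matrix is $aI+(1-a)\Pi+(1-a)Q$. The matrix $\Pi$ describes the moves from leaves and is an orthogonal projection. The matrix $Q$ describes the moves to children. Its row sums are at most 1 and its column sums are at most $1/b$, so $\|Q\|_2\le b^{-1/2}$. Hence
$$\sigma_{\min}(A)\ge a-\frac{1-a}{\sqrt b}.\tag{11}$$
We will always make the right side strictly larger than the required $\sigma$. The zero entries are then harmless. Indeed, $(1-\varepsilon)A+\varepsilon\mathbf 1\mathbf 1^T/n$ is positive, and $U$, $C$ and $\sigma_{\min}$ are continuous at $\varepsilon=0$.

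Put $\theta=(1-a)/a$ and $h=h_2(a)+(1-a)\log b$. The row entropy $H^{(\ell)}$ at depth $\ell<L$ is $h$ for even $\ell$, and $h+(1-a)\log m$ for odd $\ell$. At the leaves,
$$(1-a)\log m\le H^{(L)}\le h+(1-a)\log m.$$
On the pairs, the solution of $AK=H$ depends only on depth and is given by
$$K^{(L)}=H^{(L)},\qquad aK^{(\ell)}+(1-a)K^{(\ell+1)}=H^{(\ell)}\quad(\ell<L).$$
Two steps of this recursion give, for even $\ell<L$,
$$h-K^{(\ell)}=\theta^2\big(\log m+h-K^{(\ell+2)}\big).$$
There are $m$ root symbols, so $U\ge\log m-K^{(0)}$. Using $h-K^{(L)}\ge-(1-a)\log m$, we obtain
$$U\ge\big(1+\theta^2+\dots+\theta^{L-2}+a\theta^L\big)\log m-h.\tag{12}$$

*The range $1/2\le\sigma<1$.* Fix $a\in(\sigma,1)$, take $b$ large enough in (11), and fix $L$. Then $\log m=\log n-O(1)$, while $C\le\log n$. So both $\liminf\Lambda_n(\sigma)$ and $1+\liminf\Delta_n(\sigma)/\log n$ are at least the coefficient of $\log m$ in (12).

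As $L\to\infty$, that coefficient tends to $1/(1-\theta^2)=a^2/(2a-1)$. Letting $a$ decrease to $\sigma$ proves (a) and the first claim of (c).

*The range $\sigma<1/2$.* Fix $a\in(\sigma,1/2)$, so that $\theta>1$, and take $b$ large enough in (11). Let $L$ be the largest even integer with $4b^L\le n$. Then $m\ge2$, and (12) gives $U\ge a\theta^L-h$. Since $L=\log n/\log b-O(1)$ and $C\le\log n$, the second claim of (c) holds for every $\gamma<\log\theta/\log b$.

*Part (b).* Fix $0<s<t$, and fix $b$ with $s(1+b^{-1/2})<t$. Take $L=2$ and $1-a=s/\sqrt{\log n}$. The right side of (11) exceeds $1-t/\sqrt{\log n}$. Since $h\to0$, (12) gives
$$U\ge\log m+s^2-o(1).$$

To bound $C$, let $\mu$ equal 1 on the root symbols and the extra symbols, and $1-a$ elsewhere. As $\tau$ is fixed, $\|\mu\|_1=(1+o(1))m$. An extra symbol has $d_k(\mu)=0$. A root symbol has $d_k(\mu)=-h-(1-a)\log(1-a)\le0$. Every other symbol has
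$$d_k(\mu)\le-(1-a)\log m+\log\frac1{1-a},$$
which is negative for large $n$. By (1), $C\le\log m+o(1)$. Thus $U-C\ge s^2-o(1)$, and we let $s$ increase to $t$. ∎

Finally, we locate the point at which the singular value alone makes the closed form exact.

**Proposition 3 (Main Result 3).** Fix $t>0$ and let $\sigma=1-t/\sqrt n$. For all sufficiently large $n$:

(a) if $t<1/2$, every $n\times n$ channel matrix with $\sigma_{\min}(A)\ge\sigma$ has $C=U$;

(b) if $t>1/2$, some positive $n\times n$ channel matrix with $\sigma_{\min}(A)\ge\sigma$ has $C<U$.

*Proof.* Let $\sigma_{\min}(A)\ge\sigma$ and put $\epsilon_n=(\log n)/\sqrt n$. The estimates below are uniform in $A$. Lemma 1 gives $1-A_{kk}\le2t/\sqrt n$, so
$$H_k\le h_2(A_{kk})+(1-A_{kk})\log n=O(\epsilon_n).$$
By Lemma 2, $K_j=O(\epsilon_n)$ for every $j$. Consequently
$$q_j^*=\frac{1+O(\epsilon_n)}n,\qquad\|q^*\|_2^2=\frac1n+\sum_j\Big(q_j^*-\frac1n\Big)^2=\frac{1+O(\epsilon_n^2)}n.\tag{13}$$

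(a) The matrix $G=AA^T-\sigma^2I$ is positive semidefinite, and $G_{kk}\le1-\sigma^2\le2t/\sqrt n$. The entries of $p^*$ sum to one, so $\|p^*\|_2^2\ge1/n$. By (13),
$$p^{*T}Gp^*=\|q^*\|_2^2-\sigma^2\|p^*\|_2^2\le\frac{2t+o(1)}{n^{3/2}}.$$
The Cauchy–Schwarz inequality for $G$ gives $|(Gp^*)_k|\le(2t+o(1))/n$. Therefore
$$\sigma^2p_k^*=(Aq^*)_k-(Gp^*)_k\ge\frac{1-2t-o(1)}n>0,$$
and (5) applies.

(b) Choose $1<s<2t$, put $\varepsilon=s/n$, and let $A=(1-\varepsilon)I+\varepsilon\mathbf 1e_1^T$. Then
$$AA^T=(1-\varepsilon)^2I+\varepsilon(1-\varepsilon)(e_1\mathbf 1^T+\mathbf 1e_1^T)+\varepsilon^2\mathbf 1\mathbf 1^T.$$
The least eigenvalue of $e_1\mathbf 1^T+\mathbf 1e_1^T$ is $1-\sqrt n$. Hence $\sigma_{\min}(A)^2\ge1-(s+o(1))/\sqrt n>\sigma^2$ for large $n$, and (13) applies. Thus
$$(1-\varepsilon)p_1^*=q_1^*-\varepsilon=\frac{1-s+o(1)}n<0.$$
By (5), $C<U$. Both strict inequalities survive a small perturbation to a positive channel matrix. ∎

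The exactness condition of [5, Proposition 3] requires $A_{kk}/(1-A_{kk})\ge1+(n-1)^2$ for all $k$. This forces $\|A-I\|_2\le\sqrt{2n}/(n-1)^2$, and hence $\sigma_{\min}(A)\ge1-O(n^{-3/2})$. For large $n$, Proposition 3 therefore covers every channel satisfying that condition, and it extends the range of $1-\sigma_{\min}$ to the optimal order $n^{-1/2}$.

## IV. Examples

### A. Example 1: A Channel without Diagonal Dominance

Consider
$$A=\begin{bmatrix}0.5&0.25&0.25&0\\0&0.64&0&0.36\\0&0&0.64&0.36\\0.36&0&0&0.64\end{bmatrix}.$$
No entry of the first row exceeds $1/2$, so no ordering of the columns makes $A$ strictly diagonally dominant. The first diagonal entry of $AA^T-\frac14I$ is $0.125$, and its Schur complement is
$$\begin{bmatrix}0.0844&-0.0752&0\\-0.0752&0.0844&0\\0&0&0.03\end{bmatrix},$$
which is positive definite. Hence $\sigma_{\min}(A)>1/2$. Mixing in a small multiple of the uniform channel gives a positive matrix to which Proposition 1 applies, although the dominance hypotheses of [5] and [6] fail.

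### B. Example 2: Relative Error as a Function of the Singular Value

The table compares two values of $(U-C)/C$: the guarantee of Proposition 1 for every $n$, and the exact limiting worst case from Proposition 2.

| $\sigma$ | Guarantee $\frac{1-\sigma}{2\sigma-1}$ | Limit $\frac{(1-\sigma)^2}{2\sigma-1}$ |
|---|---|---|
| 0.99 | about 1.02% | about 0.0102% |
| 0.90 | 12.5% | 1.25% |
| 0.75 | 50% | 12.5% |
| 0.60 | 200% | 80% |

## V. Conclusion

For square channels, a lower bound $\sigma$ on the minimum singular value keeps the closed form bound within a constant factor of capacity, uniformly in the alphabet size, exactly when $\sigma>1/2$. For large alphabets the optimal factor is $\sigma^2/(2\sigma-1)$. The worst additive error is of constant order when $1-\sigma$ is of order $1/\sqrt{\log n}$, and the threshold for exactness is asymptotically $1-\sigma=1/(2\sqrt n)$. We have not determined the best value of $c_0$, or the exact growth of the worst ratio for $\sigma\le1/2$.

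## Appendix

### A. Proof of Lemma 1

The matrix $G=AA^T-\sigma^2I$ is positive semidefinite. Say that row $k$ *owns* column $j$ if $A_{kj}^2>G_{kk}$. For $k\ne l$, nonnegativity of $A$ gives
$$A_{kj}A_{lj}\le G_{kl}\le\sqrt{G_{kk}G_{ll}},$$
so no column has two owners.

Let $a\ge b$ be the two largest entries of row $k$. Then
$$\|A_k\|_2^2-a^2\le a(1-a)\le\tfrac14<\sigma^2,$$
so the row owns the column containing $a$. Since $A$ is square, each row owns exactly one column. This gives the required ordering.

In particular, row $k$ does not own the column containing $b$. Using $1<2\sigma$, we get
$$\sigma^2\le\|A_k\|_2^2-b^2\le a^2+b(1-a-b)\le a^2+\frac{(1-a)^2}4\le a^2+\frac{(2\sigma-a)^2}4.$$
This simplifies to $a\ge4\sigma/5$. Also $\sigma^2\le\|A_k\|_2^2\le a$. Finally, $a>1/3$ gives
$$\sigma^2\le\|A_k\|_2^2\le a^2+b(1-a)\le(a+b)^2.\qquad∎$$

### B. Proof of Lemma 2

We prove a statement that is preserved by Gaussian elimination.

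**Claim.** Let $M$ be a real square matrix with $\sigma_{\min}(M)\ge1$. Let $\|x\|_\infty=1$ and $u=Mx$. Then some $k$ satisfies
$$F_k:=\Big|M_{kk}-\frac45\Big|+\sum_{l\ne k}|M_{kl}|+|u_k|\ge\frac65.$$

For $M=A/\sigma$, Lemma 1 gives $F_k=(1+|(Ax)_k|)/\sigma-4/5$. The claim then gives $\|Ax\|_\infty\ge2\sigma-1$, which is the lemma.

Suppose the claim fails, and take a counterexample of least size. Since $\|u\|_2\ge\|x\|_2$, there is $j$ with $|u_j|\ge|x_j|$. Put $m=M_{jj}$ and $\rho=\sum_{l\ne j}|M_{jl}|$. Every row of $M$ has Euclidean norm at least one, so
$$m^2+\rho^2\ge1.\tag{14}$$
The inequality $F_j<6/5$ says that
$$\rho+|u_j|<\min\{2-m,\ m+\tfrac25\}.\tag{15}$$

If $|u_j|\ge1$, then (15) gives $m>3/5$ and $m+\rho<1$, contradicting (14). Thus $|x_j|\le|u_j|<1$. Deleting coordinate $j$ from $x$ therefore leaves a nonempty vector $x'$ with $\|x'\|_\infty=1$.

Next suppose $\rho+2|u_j|\ge1+m$. Subtracting this from twice (15) gives
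$$\rho<\min\{3(1-m),\ m-\tfrac15\},$$
so $1/5<m<1$. If $m\le4/5$, then $m^2+\rho^2<(4/5)^2+(3/5)^2=1$. If $m\ge4/5$, then
$$m^2+\rho^2<m^2+9(1-m)^2=1+2(5m-4)(m-1)\le1.$$
Both cases contradict (14). Consequently
$$\rho+|x_j+u_j|\le\rho+2|u_j|<1+m.\tag{16}$$

Define a smaller matrix by
$$M'_{kl}=M_{kl}-\frac{M_{kj}M_{jl}}{1+m}\qquad(k,l\ne j).$$
Extend any vector $v'$ to a vector $v$ by setting $v_j=-\sum_{l\ne j}M_{jl}v'_l/(1+m)$. Then $(Mv)_j=-v_j$, and $(Mv)_k=(M'v')_k$ for $k\ne j$. Hence
$$\|M'v'\|_2^2-\|v'\|_2^2=\|Mv\|_2^2-\|v\|_2^2\ge0,$$
so $\sigma_{\min}(M')\ge1$. Direct substitution also gives
$$(M'x')_k=u_k-M_{kj}\,\frac{x_j+u_j}{1+m}.$$
By the triangle inequality and (16), the quantities $F'_k$ of the pair $(M',x')$ satisfy
$$F'_k\le F_k-|M_{kj}|+|M_{kj}|\,\frac{\rho+|x_j+u_j|}{1+m}\le F_k<\frac65.$$
This is a smaller counterexample, a contradiction. ∎

### C. Proof of Lemma 3

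We use the Riesz–Thorin theorem [10, Chapter 4] in the form
$$\|X\|_{128}\le\|X\|_4^{1/32}\,\|X\|_\infty^{31/32}.\tag{17}$$

*Step 1.* We show that every real matrix $Z$ with $Z+Z^T$ positive semidefinite satisfies
$$\|Z\|_4\le72\|Z\|_\infty.\tag{18}$$

Put $\zeta=\|Z\|_\infty$. Let $f$ and $g$ have entries in $[-1,1]$, with at most $s$ and $t$ nonzero entries respectively. Then $|f^TZg|\le\zeta s$ and $|g^TZf|\le\zeta t$. The Cauchy–Schwarz inequality for $Z+Z^T$ gives $|f^T(Z+Z^T)g|\le2\zeta\sqrt{st}$. Using the first bound when $s\le t$, and the other two when $t\le s$, we obtain
$$|f^TZg|\le3\zeta\min\{s,\sqrt{st}\}.\tag{19}$$

We pass to arbitrary $f$ and $g$ by the usual dyadic argument of restricted weak type interpolation [10, Chapter 4]. Rank the coordinates of $f$ by decreasing modulus. For $i\ge0$, let $f^{(i)}$ retain those of ranks $2^i,\dots,2^{i+1}-1$. Define $g^{(j)}$ likewise, and put
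$$\alpha_i=2^{3i/4}\|f^{(i)}\|_\infty,\qquad\beta_j=2^{j/4}\|g^{(j)}\|_\infty.$$
Every coordinate of $f$ with rank in $(2^{i-1},2^i]$ has modulus at least $\|f^{(i)}\|_\infty$. Hence $\|\alpha\|_{4/3}\le2^{3/4}\|f\|_{4/3}$, and similarly $\|\beta\|_4\le2^{1/4}\|g\|_4$. Since $\sum_{k\in\mathbb Z}2^{-|k|/4}<12$, (19) and the inequalities of Hölder and Young give
$$|f^TZg|\le3\zeta\sum_{i,j}2^{-|i-j|/4}\alpha_i\beta_j\le72\,\zeta\,\|f\|_{4/3}\|g\|_4.$$
This proves (18).

*Step 2.* We apply (18) to the Cayley transform of $B=A/\sigma$. Let $\delta=1-\sigma$, let $D$ be the diagonal part of $B$, and put $P=(I+D)^{-1}(B-D)$. The row sums of $B$ are less than 2, and $B_{kk}\ge4/5$ by Lemma 1. Thus
$$\|P\|_\infty\le\tfrac23,\qquad I+B=(I+D)(I+P),\qquad\|(I+B)^{-1}\|_\infty\le\tfrac53.$$
Since $A_{kk}\ge\sigma^2$,
$$\|B-I\|_\infty=\max_k\frac{|A_{kk}-\sigma|+1-A_{kk}}{\sigma}\le\frac{\delta(1+2\sigma)}\sigma\le4\delta.\tag{20}$$

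Let $Z=(B-I)(I+B)^{-1}$. For $v=(I+B)z$ we have $v^TZv=\|Bz\|_2^2-\|z\|_2^2\ge0$, so (18) applies. Together with $\|Z\|_\infty\le20\delta/3$ and (17), it gives
$$\|Z\|_4\le480\delta,\qquad\|Z\|_{128}\le480\delta.\tag{21}$$

*Step 3.* It remains to pass from $Z$ back to $B$. Define
$$E=I-\tfrac12(I+P)^{-1}=I-\tfrac14(I-Z)(I+D).$$
The diagonal entries of $I+D$ are less than 3, and $\delta<1/2$. So (21) gives $\|E\|_4\le2^8$.

Also $E=\varphi(P)$, where $\varphi(z)=(z+\frac12)/(z+1)$. On the circle $|z|=2^{-1/2}$ we have $|\varphi(z)|=2^{-1/2}$. By Cauchy's estimate, the $k$th Taylor coefficient of $\varphi^m$ has modulus at most $2^{(k-m)/2}$. Therefore
$$\|E^m\|_\infty\le2^{-m/2}\sum_{k\ge0}\Big(\frac{2\sqrt2}3\Big)^k\le18\cdot2^{-m/2}.$$
By (17),
$$\|E^m\|_{128}\le18\cdot2^{m/4-31m/64}\le18\,(6/7)^m.$$
Consequently $I+B=\frac12(I+D)\sum_{m\ge0}E^m$ satisfies $\|I+B\|_{128}\le\frac32\cdot18\cdot7=189$.

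Finally, $N/\sigma=Z(I+B)-(D-I)$. By (20) and (21),
$$\|N\|_{128}\le(480\cdot189+4)\,\delta\le10^5\delta.\qquad∎$$
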